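\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Matching Achievability and Outer Bounds for Two Classes of Distortion Functions with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abin, Gohari and Eckford gave inner and outer bounds on the rate-distortion function of an i.i.d.\ source when the distortion also depends on the previous reconstruction symbol. For finite alphabets, we replace these bounds by an exact formula in two cases. The first is low distortion, provided that every source letter is a reconstruction letter and an isolated error always increases the cost. The second is weak memory, provided that the alphabets coincide and the memoryless problem is nonsingular and uses every letter. The formula involves the Lyapunov exponent of an explicit random matrix product and needs no optimization over test channels. For arbitrary finite alphabets we find the distortion at which the rate vanishes and, when a certain variance is positive, the leading term of the rate there. In the binary example with startup cost $c$, the formula covers all distortions outside an interval of length $O(c^{1/3})$ as $c\to0$. For each fixed $c>0$, the rate at distortion $1/2-\delta$ is $2\delta^2+(\sqrt{32c/3}+o(1))\delta^{5/2}$ nats as $\delta\downarrow0$.
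\end{abstract}

\section{Introduction}

A bacterium that moves from one sugar to another must first pay for new enzymes. A recommender that changes topic risks losing its audience. For such an agent, the value of an action depends on the action before it, so a good policy plans several actions together. How much information about the environment does the agent need in order to keep its average cost below a given level?

Abin, Gohari and Eckford \cite{AGE} posed this question as a rate-distortion problem with an i.i.d.\ source and a \emph{subjective distortion} $d(x_i,y_i,y_{i-1})$. They obtained an inner bound from Markov test channels, and outer bounds from a shift in distortion and from a relaxation. These bounds meet when $d$ has no memory. In general they leave a gap, as they do in the binary example of \cite{AGE}.

Distortion measures that involve several letters go back to Shannon \cite{Shannon}, whose coding theorem gives a limit of optimizations over growing blocks. Berger and Yu \cite{BergerYu} derived a lower bound for such measures. They proved it tight for equiprobable sources when the cost depends only on the modular error sequence, and conjectured tightness at low distortion more generally. Merhav \cite{Merhav} gave a Shannon lower bound for sliding-window functions of the error. A cost for changing the action, however, is not a function of the error sequence.

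When the memory is in the source, exact results at low distortion are due to Gray \cite{Gray70,Gray71}, Hajek and Berger \cite{HajekBerger}, and Bassalygo and Dobrushin \cite{BD}. We follow the same general plan: solve the optimality equations formally, then prove that the solution is a probability distribution. In those problems the dual variable is a product of one-letter factors. Here it is a product of signed matrices, and the output distribution is a signed sum of its reciprocals, so two positivity statements are needed. Our use of a filter recursion and a Lyapunov exponent is borrowed from the theory of hidden Markov entropy rates \cite{Blackwell,HGG}.

Our main result, Theorem~\ref{thm:main}, closes the gap of \cite{AGE} in two finite-alphabet settings. One is low distortion, for measures under which an isolated error is always costly. The other is weak memory, around a nonsingular memoryless problem with equal alphabets that uses all its letters. Theorem~\ref{thm:low} treats the low-rate end of the curve for arbitrary finite alphabets. Theorem~\ref{thm:ex} gives sharper and fully explicit results for the example of \cite{AGE}. We do not obtain a formula for the whole curve under a general distortion measure.

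Section~\ref{sec:setup} states the problem and the earlier bounds. Section~\ref{sec:exact} gives the exact formula, Section~\ref{sec:low} treats low rates, and Section~\ref{sec:ex} contains the example. The longer proofs are in the Appendix.

\section{Problem Setup and Earlier Bounds}
\label{sec:setup}

\subsection{Setting}

The alphabets $\X$ and $\Y$ are finite, with $|\X|\ge2$. The source is i.i.d.\ with distribution $p$, and $p(x)>0$ for all $x$. Logarithms are natural. A code of rate $R$ maps $X^n$ to one of at most $e^{nR}$ words $Y^n$. The pair $(R,D)$ is achievable if a sequence of such codes satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E\, d(X_i,Y_i,Y_{i-1})\le D,
\]
where $d:\X\times\Y\times\Y\to\mathbb R$ and $Y_0=y_0$ is fixed. Let $R(D)$ be the infimum of the achievable rates, with $R(D)=\infty$ if there are none. It does not depend on $y_0$.

The function $R$ is non-increasing and convex \cite[Remark 1]{AGE}, and a diagonal argument shows that it is lower semicontinuous. It is therefore determined by its supporting lines:
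\begin{equation}\label{eq:legendre}
F(s)\triangleq\inf_D\,[R(D)+sD],\qquad R(D)=\sup_{s\ge0}\,[F(s)-sD].
\end{equation}
The function $F$ is concave, and $F(0)=0$. As in \cite{AGE}, we measure the memory of $d$ by
\[
\mathtt d=\max_{x,y,\hat y,\hat y'}\,[d(x,y,\hat y)-d(x,y,\hat y')].
\]

\subsection{Earlier bounds}

A kernel $W(y|x,\hat y)$ driven by the source makes the output a Markov chain. Let $\hat Y$ have a stationary law of this chain and be independent of $X$. The achievable rate of \cite[Theorem 2]{AGE} equals $I(X;Y|\hat Y)$. Its minimum subject to $\E\,d(X,Y,\hat Y)\le D$ is denoted $\mathtt R_{\mathrm I_1}(D)$, or $\mathtt R_{\mathrm I_2}(D)$ if $W$ may not depend on $\hat y$. With underlines denoting lower convex envelopes, \cite[Theorems 2 and 3]{AGE} give
\begin{equation}\label{eq:old}
\underline{\mathtt R}_{\mathrm I_2}(D+\mathtt d)\le R(D)\le\underline{\mathtt R}_{\mathrm I_1}(D)\le\underline{\mathtt R}_{\mathrm I_2}(D).
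\end{equation}
A second outer bound, $\mathtt R_{O_1}(D)$, is the ordinary rate-distortion function obtained when the decoder may choose the pair $(y,\hat y)$ freely at each time.

We also need some standard block bounds; see \cite{Shannon} and \cite[Ch.~2]{Berger}. For a terminal cost $g:\Y\to\mathbb R$, which is zero unless stated otherwise, put
\[
d_n(x^n,y^n)=\sum_{i=1}^nd(x_i,y_i,y_{i-1})+g(y_n),\qquad
F_n(s)=\min_{P_{Y^n|X^n}}\bigl[I(X^n;Y^n)+s\,\E\,d_n(X^n,Y^n)\bigr].
\]

\begin{lemma}\label{lem:block}
If $g=0$, then $|F_n(s)-nF(s)|\le s\mathtt d$. Hence $F_n(s)/n\to F(s)$ for every fixed $g$. For every distribution $Q$ on $\Y^n$ and every positive function $\lambda$ on $\X^n$,
\begin{align}
F_n(s)&\le-\E\log\sum_{y^n}Q(y^n)e^{-sd_n(X^n,y^n)},\label{eq:upper}\\
F_n(s)&\ge nH(X)+\E\log\lambda(X^n)-\max_{y^n}\log\Xi(y^n),\label{eq:lower}
\end{align}
where $\Xi(y^n)=\sum_{x^n}\lambda(x^n)e^{-sd_n(x^n,y^n)}$.
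\end{lemma}

\begin{proof}
Cut a long word into blocks of length $n$, and reset the previous symbol to $y_0$ at the start of each block. This changes the distortion by at most $\mathtt d$ per block. The new problem is memoryless over blocks, so Shannon's theorem gives the first claim. For \eqref{eq:upper}, use the channel $P(y^n|x^n)\propto Q(y^n)e^{-sd_n}$ and the bound $I(X^n;Y^n)\le\E\log(P/Q)$. For \eqref{eq:lower}, expand the nonnegative divergence of $P_{X^n|Y^n}$ from $\lambda e^{-sd_n}/\Xi$.
\end{proof}

\section{Matching Achievability and Outer Bounds}
\label{sec:exact}

\subsection{Matching bounds via kernel inversion}

In this subsection and the next, $\X\subseteq\Y$ and $y_0\in\X$. Fix $s>0$. For $\hat y\in\X$, define the square matrix
\[
K_{\hat y}(x,y)=e^{-sd(x,y,\hat y)},\qquad x,y\in\X.
\]
When these matrices are invertible, we regroup the entries of their inverses by source letter:
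\begin{equation}\label{eq:A}
A_x(\hat y,y)\triangleq (K_{\hat y}^{-1})(y,x).
\end{equation}
Thus each $A_x$ is an $|\X|\times|\X|$ matrix. The associated top Lyapunov exponent is
\[
\gamma(s)\triangleq\lim_{n\to\infty}\frac1n\,\E\log\|A_{X_1}A_{X_2}\cdots A_{X_n}\|.
\]
For $x^n,y^n\in\X^n$, put
\begin{equation}\label{eq:N}
N(y^n,x^n)=e^{sg(y_n)}\prod_{i=1}^nA_{x_i}(y_{i-1},y_i),\qquad
\lambda(x^n)=\sum_{y^n\in\X^n}N(y^n,x^n).
\end{equation}
When $\lambda>0$, put also
\begin{equation}\label{eq:Q}
Q(y^n)=\sum_{x^n}N(y^n,x^n)\,\frac{p(x^n)}{\lambda(x^n)}.
\end{equation}

\begin{lemma}\label{lem:inv}
With $\lambda$ as in \eqref{eq:N}, $\Xi=1$ on $\X^n$. If $\lambda>0$, $Q\ge0$, and $\Xi\le1$ on $\Y^n\setminus\X^n$, then
\[
F_n(s)=nH(X)+\E\log\lambda(X^n).
\]
\end{lemma}

\begin{proof}
For $z^n,y^n\in\X^n$, with $z_0=y_0$, we have
\[
\sum_{x^n}N(z^n,x^n)e^{-sd_n(x^n,y^n)}
=e^{s[g(z_n)-g(y_n)]}\prod_{i=1}^n\bigl(K_{z_{i-1}}^{-1}K_{y_{i-1}}\bigr)(z_i,y_i).
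\]
If $z^n=y^n$, every factor is $1$. Otherwise the factor at the first disagreement is $0$. So $N$ is the inverse of the square matrix $[e^{-sd_n(x^n,y^n)}]$. It follows that $\Xi=1$ on $\X^n$ and that $\sum_{y^n}Q(y^n)e^{-sd_n(x^n,y^n)}=p(x^n)/\lambda(x^n)$. Summing \eqref{eq:Q} shows that $Q$ has total mass $1$. Under the stated conditions, \eqref{eq:upper} and \eqref{eq:lower} therefore coincide.
\end{proof}

The matrices $A_x$ have entries of both signs. The difficulty is to verify the conditions of Lemma~\ref{lem:inv} for all $n$ at a fixed $s$.

\subsection{The exact formula}

\begin{definition}
The distortion $d$ is \emph{faithful} if $\X\subseteq\Y$ and
\begin{equation}\label{eq:faithful}
d(x,y,\hat y)+d(x',x',y)>d(x,x,\hat y)+d(x',x',x)
\end{equation}
for all $x,x'\in\X$ and all $\hat y,y\in\Y$ with $y\ne x$.
\end{definition}

In words, an error followed by a correct symbol costs more than two correct symbols. Without memory, this is the usual condition $d(x,y)>d(x,x)$. It does not require $\mathtt d$ to be small.

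\begin{theorem}\label{thm:main}
In each of the following cases, the matrices $K_{\hat y}$ are invertible and
\begin{equation}\label{eq:main}
F(s)=H(X)+\gamma(s).
\end{equation}

(a) \emph{Low distortion.} The distortion is faithful and $s\ge s_0$, for a finite $s_0$ depending only on $p$ and $d$. In this case the least achievable distortion is $D_*=\E\,d(X_2,X_2,X_1)$, and there is $D_{\rm crit}>D_*$ such that
\begin{equation}\label{eq:RD}
R(D)=H(X)+\sup_{s\ge s_0}\,[\gamma(s)-sD],\qquad D_*\le D\le D_{\rm crit}.
\end{equation}

(b) \emph{Weak memory.} The alphabets coincide, $K=K_{y_0}$ is invertible, the numbers
\[
\lambda_0(x)=\sum_yK^{-1}(y,x),\qquad q(y)=\sum_x\frac{p(x)K^{-1}(y,x)}{\lambda_0(x)}
\]
are all positive, and
\begin{equation}\label{eq:weak}
s\,\mathtt d\le\frac{\min_yq(y)^2}{100B^5},\qquad\text{where }B=\max_x\sum_y\frac{|K^{-1}(y,x)|}{\lambda_0(x)}.
\end{equation}
\end{theorem}

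\begin{proof}
See Appendices~\ref{apx:pos} and~\ref{apx:main}.
\end{proof}

\begin{remark}
In case (b), $q$ is the optimal output law for the memoryless distortion $d(x,y,y_0)$ at slope $-s$. If $\mathtt d=0$, then $\gamma(s)=\E\log\lambda_0(X)$, and \eqref{eq:main} is the classical parametric solution \cite[Ch.~2]{Berger}. Whenever \eqref{eq:main} holds on an interval $[s_1,s_2]$, concavity gives
\[
R(D)=H(X)+\max_{s_1\le s\le s_2}[\gamma(s)-sD],\qquad \gamma'(s_2-)\le D\le\gamma'(s_1+).
\]
On this range no gap remains, whereas \eqref{eq:old} loses a shift by $\mathtt d$.
\end{remark}

\subsection{Optimality of Markov kernels}

The next result shows when a positive kernel in \cite[Theorem 2]{AGE} is optimal. It holds for arbitrary finite alphabets, and is an analogue of the matching condition of Gastpar, Rimoldi and Vetterli \cite{GRV}.

\begin{proposition}\label{prop:markov}
Let $W(y|x,\hat y)$ be strictly positive, and let $\bar W(y|\hat y)=\sum_xp(x)W(y|x,\hat y)$. Under the stationary law, $I(X;Y|\hat Y)+s\,\E\,d(X,Y,\hat Y)=F(s)$ if and only if there are functions $a$ and $b$ such that
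\begin{equation}\label{eq:matched}
s\,d(x,y,\hat y)+\log\frac{W(y|x,\hat y)}{\bar W(y|\hat y)}=a(x)+b(y)-b(\hat y).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{apx:markov}.
\end{proof}

\section{Low Rates via Cycles}
\label{sec:low}

Now let $\X$, $\Y$ and $d$ be arbitrary. Write $z=(y,\hat y)$ and $\bar d(z)=\E\,d(X,z)$. Let $\Pi$ be the polytope of distributions on $\Y^2$ whose two marginals are equal. For $\pi\in\Pi$, center $d$ in both arguments:
\[
\Gamma_\pi(x,z)=d(x,z)-\bar d(z)-\sum_{z'}\pi(z')\,[d(x,z')-\bar d(z')].
\]

\begin{definition}
Let $D_0=\min_{\pi\in\Pi}\sum_z\pi(z)\bar d(z)$, and let $\Pi_0$ be the set of minimizers. Define
\[
V(\pi)=\sum_{x,z}p(x)\pi(z)\Gamma_\pi(x,z)^2,\qquad V=\max_{\pi\in\Pi_0}V(\pi).
\]
\end{definition}

The number $D_0$ is the least mean cost of a periodic sequence of actions.

\begin{theorem}\label{thm:low}
As $s\downarrow0$,
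\begin{equation}\label{eq:Flow}
F(s)=sD_0-\tfrac12Vs^2+O(s^{5/2}).
\end{equation}
Consequently $R(D)=0$ if and only if $D\ge D_0$. If $V>0$, then
\[
R(D_0-\delta)=\frac{\delta^2}{2V}+O(\delta^{5/2})\qquad\text{as }\delta\downarrow0.
\]
If $V=0$, then $R(D_0-\delta)/\delta^2\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{apx:low}.
\end{proof}

The example below shows that the exponent $5/2$ cannot be improved.

\section{The Startup-Cost Example}
\label{sec:ex}

The example of \cite[Sec.~V]{AGE} has a uniform binary source, Hamming distortion, and a cost $c>0$ for each output transition from $0$ to $1$. The numbers of transitions in the two directions differ by at most one. We may therefore relabel the alphabet as $\{-1,1\}$ and take
\begin{equation}\label{eq:ex}
d(x,y,\hat y)=\one(x\ne y)+\tfrac c2\,\one(y\ne\hat y).
\end{equation}
This changes none of $R$, $\mathtt R_{\mathrm I_1}$ and $\mathtt R_{O_1}$. The distortion is faithful exactly when $c<1$, and then $D_*=c/4$. For every $c>0$, we have $D_0=1/2$ and $V=1/4$.

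\begin{theorem}\label{thm:ex}
Consider \eqref{eq:ex} with a uniform source and $c>0$.

(a) Let $s>0$, $t=\tanh(s/2)$ and $\tau=\tanh(cs/4)$. If $\tau\le\tanh^4(s/4)$, then
\begin{equation}\label{eq:exF}
F(s)=\log\frac{1+e^{cs/2}}{1+e^{-s}}+\lim_{k\to\infty}\E\log(1+\xi_k),
\qquad \xi_{k+1}=\sigma_k\,\tau\,\frac{\xi_k+t^{-2}}{1+\xi_k},
\end{equation}
where $\xi_0=0$ and the $\sigma_k$ are independent fair signs. For every $c<1$, this determines $R(D)$ on a nondegenerate interval $[c/4,D_{\rm crit}]$, and $D_{\rm crit}=\frac12-O(c^{1/3})$ as $c\to0$.

(b) For fixed $c$, as $\delta\downarrow0$,
\[
R(\tfrac12-\delta)=2\delta^2+\sqrt{\frac{32c}{3}}\;\delta^{5/2}+o(\delta^{5/2}).
\]

(c) The strict inequality $R(D)<\underline{\mathtt R}_{\mathrm I_1}(D)$ holds for every $D$ strictly between the least achievable distortion and $1/2$. Moreover, $\underline{\mathtt R}_{\mathrm I_1}(\frac12-\delta)\ge c\,\delta$ for $0<\delta\le\frac12$.
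\end{theorem}

\begin{proof}
See Appendices~\ref{apx:exa}--\ref{apx:exc}.
\end{proof}

For instance, take $c=0.1$ and $s=\log9$. The bounds $\mathtt R_{O_1}$ and $\mathtt R_{\mathrm I_1}$ place $F(s)$ between about $0.5878$ and $0.6419$. Three steps of the recursion in \eqref{eq:exF} give $F(s)\approx0.6405$.

At low rates the comparison is different. The Markov inner bound is at least linear in $\delta$, so it exceeds $R$ by an unbounded factor. The bound $\mathtt R_{O_1}(\frac12-\delta)=2\delta^2+O(\delta^4)$ has the correct leading term but does not depend on $c$. The codebook that attains both terms in (b) holds each action for a fixed time of order $\delta^{-3/2}$, with a random phase.

\appendix

Auxiliary symbols are local to the proof in which they are introduced.

\subsection{Two Positivity Lemmas}
\label{apx:pos}

We write linear functionals as rows, so that $uv$ is the rank-one operator $f\mapsto(vf)u$. The next lemma will be applied first to matrices and then to operators on a function space.

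\begin{lemma}\label{lem:rank}
Let $u_0,\dots,u_n$ be vectors of norm at most $1$ in a real normed space. Let $v_1,\dots,v_n$ be functionals with $\|v_i\|\le B$ and $v_iu_i=1$. Suppose that the operators $T_i$ satisfy $\|T_i-u_{i-1}v_i\|\le\epsilon\le1/(6B)$. Put $\Sigma_i=\{\pi:\pi u_i=1,\ \|\pi\|\le2B\}$, and for $\pi\in\Sigma_{i-1}$ define
\[
\zeta_i(\pi)=\pi T_iu_i,\qquad \Phi_i(\pi)=\pi T_i/\zeta_i(\pi).
\]
Then $\Phi_i$ maps $\Sigma_{i-1}$ into $\Sigma_i$, and
\begin{equation}\label{eq:est}
|\zeta_i-1|\le2B\epsilon\le\tfrac13,\quad \|\Phi_i-v_i\|\le6B^2\epsilon,\quad
\Lip\zeta_i\le\epsilon,\quad \Lip\Phi_i\le\tfrac92B\epsilon.
\end{equation}
If $\pi_0\in\Sigma_0$, $\pi_i=\Phi_i(\pi_{i-1})$ and $\|b-u_n\|\le\epsilon$, then $|\pi_nb-1|\le2B\epsilon$ and
\begin{equation}\label{eq:prod}
\pi_0T_1\cdots T_nb=(\pi_nb)\prod_{i=1}^n\zeta_i(\pi_{i-1})>0.
\end{equation}
\end{lemma}

\begin{proof}
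Note that $B\ge1$. With $E_i=T_i-u_{i-1}v_i$, we have $\pi T_i=v_i+\pi E_i$ and $\zeta_i(\pi)=1+\pi E_iu_i$. This gives both bounds on $\zeta_i$, and also $\|\Phi_i(\pi)\|\le\frac32(B+\frac13)\le2B$. The bounds on $\Phi_i$ follow from
\begin{align*}
\zeta_i(\pi)[\Phi_i(\pi)-v_i]&=\pi E_i-(\zeta_i(\pi)-1)v_i,\\
\zeta_i(\pi)[\Phi_i(\pi)-\Phi_i(\pi')]&=(\pi-\pi')E_i-(\zeta_i(\pi)-\zeta_i(\pi'))\Phi_i(\pi').
\end{align*}
Finally, $\pi_nb-1=\pi_n(b-u_n)$, and \eqref{eq:prod} follows by iteration.
\end{proof}

On $\mathbb R^{\X}$ we use the maximum norm, so rows have the $\ell^1$ norm. We write $e_x$ for the standard basis vectors and set $x_0=y_0$.

\begin{lemma}\label{lem:pos}
For $\hat x,x\in\X$, let $u_x,b_x$ be columns, $v_x$ a row, and $T_{\hat xx}$ a matrix, with
\[
\|u_x\|\le1,\quad\|v_x\|\le B,\quad v_xu_x=1,\quad
\|T_{\hat xx}-u_{\hat x}v_x\|\le\epsilon,\quad\|b_x-u_x\|\le\epsilon,
\]
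and $u_{x_0}(y_0)=1$. Assume that $q(y)=\sum_xp(x)v_x(y)u_x(y)\ge q_*>0$ for all $y\in\X$, and that $\epsilon\le q_*^2/(72B^3)$. Suppose that
\begin{equation}\label{eq:factor}
N(y^n,x^n)=w(x^n)\,b_{x_n}(y_n)\prod_{i=1}^nT_{x_{i-1}x_i}(y_{i-1},y_i),\qquad w>0.
\end{equation}
Then $\lambda>0$ and $Q>0$. Moreover, $\tilde\lambda=\lambda/w$ is within a factor depending only on $B$ of $\|T_{x_0x_1}\cdots T_{x_{n-1}x_n}\|$.
\end{lemma}

\begin{proof}
\emph{Positivity of $\lambda$.} The numbers $q(y)$ sum to $1$, so $q_*\le1$ and Lemma~\ref{lem:rank} applies. Denote the resulting sets and maps by $\Sigma_x$, $\zeta_{\hat xx}$ and $\Phi_{\hat xx}$. With $\pi_0=e_{y_0}^{\top}$, we obtain
\begin{equation}\label{eq:lt}
\tilde\lambda(x^n)=\pi_0T_{x_0x_1}\cdots T_{x_{n-1}x_n}b_{x_n}
=(\pi_nb_{x_n})\prod_{i=1}^n\zeta_{x_{i-1}x_i}(\pi_{i-1})>0.
\end{equation}

\emph{Comparison with the norm.} By \eqref{eq:est}, $\Lip\Phi\le1/16$ and $\Lip\log\zeta\le3\epsilon/2$. Each $\Sigma_x$ has diameter at most $4B$, and $\frac32\epsilon\cdot4B\cdot\frac{16}{15}\le1$. Hence:
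\begin{itemize}
\item[$(*)$] Along a fixed source word, changing the initial state within $\Sigma_x$ changes the product of the factors $\zeta$ by a factor of at most $e$.
\end{itemize}
Let $\|\rho\|\le1$ and $u=u_{x_0}$. Then $\rho=(\rho u-2)\pi_0+2\pi'$, where $\pi'=\pi_0+\frac12(\rho-(\rho u)\pi_0)$ lies in $\Sigma_{x_0}$. Applying $(*)$ to $\pi_0$ and $\pi'$ bounds $\|\rho T_{x_0x_1}\cdots T_{x_{n-1}x_n}\|$ by a constant times $\tilde\lambda(x^n)$. The reverse bound follows from the first equality in \eqref{eq:lt}.

\emph{Positivity of $Q$.} Consider functions $f(x,\pi)$, defined for $x\in\X$ and $\pi\in\Sigma_x$, with the norm
\[
\|f\|=\max\bigl\{\sup|f|,\ B\max_x\Lip f(x,\cdot)\bigr\}.
\]
Define
\[
(\mathcal L_{\hat yy}f)(\hat x,\pi)=\sum_xp(x)\,T_{\hat xx}(\hat y,y)\,
\frac{f(x,\Phi_{\hat xx}(\pi))}{\zeta_{\hat xx}(\pi)},\qquad
\beta_y(x,\pi)=\frac{b_x(y)}{\pi b_x}.
\]
Substituting \eqref{eq:factor} and \eqref{eq:lt} into \eqref{eq:Q} gives
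\[
Q(y^n)=(\mathcal L_{y_0y_1}\cdots\mathcal L_{y_{n-1}y_n}\beta_{y_n})(x_0,\pi_0).
\]
These operators are again close to rank one. Put
\[
U_y(x,\pi)=u_x(y),\qquad V_yf=\sum_xp(x)v_x(y)f(x,v_x).
\]
Then $\|U_y\|\le1$, $\|V_y\|\le B$ and $V_yU_y=q(y)$. For $\|f\|\le1$, consider the function
\[
\pi\mapsto\frac{f(x,\Phi_{\hat xx}(\pi))}{\zeta_{\hat xx}(\pi)}-f(x,v_x).
\]
By \eqref{eq:est}, its absolute value is at most $3B\epsilon+6B\epsilon$, and its Lipschitz constant is at most $\frac{27}4\epsilon+\frac94\epsilon$. Therefore
\[
\|\mathcal L_{\hat yy}-U_{\hat y}V_y\|\le(B+\epsilon)\,9B\epsilon+\epsilon\le12B^2\epsilon.
\]
Similarly, $|\beta_y-U_y|\le\frac32(\epsilon+2B\epsilon)$ and $\Lip\beta_y\le\frac94(1+\epsilon)\epsilon$, so $\|\beta_y-U_y\|\le\frac92B\epsilon$.

Apply Lemma~\ref{lem:rank} to the operators $\mathcal L_{y_{i-1}y_i}/q(y_i)$, the vectors $U_{y_i}$ and the functionals $V_{y_i}/q(y_i)$. The constants are
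\[
B'=B/q_*,\qquad \epsilon'=12B^2\epsilon/q_*\le1/(6B').
\]
The terminal vector is $\beta_{y_n}$. The initial functional is evaluation at $(x_0,\pi_0)$, which has norm at most $1$ and maps $U_{y_0}$ to $1$. Now \eqref{eq:prod} gives $Q(y^n)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

In both cases we verify the hypotheses of Lemma~\ref{lem:pos}. The product $A_{x_1}\cdots A_{x_n}$ will equal $w(x^n)T_{x_0x_1}\cdots T_{x_{n-1}x_n}$, up to left and right factors from a fixed finite set of invertible matrices. Thus $\log\lambda(x^n)-\log\|A_{x_1}\cdots A_{x_n}\|$ is bounded uniformly in $n$ and $x^n$. Once we also know that $\Xi\le1$ outside $\X^n$, Lemmas~\ref{lem:block} and~\ref{lem:inv} give \eqref{eq:main}.

\emph{Case (b).} Let $P_{\hat y}=\operatorname{diag}(\lambda_0)K_{\hat y}$ and $P=P_{y_0}$. The matrix $P$ is positive and its columns sum to $1$. In the maximum column sum norm,
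\[
\|P^{-1}\|_1=B,\qquad \|P_{\hat y}-P\|_1\le\eta\triangleq e^{s\mathtt d}-1\le1.01\,s\mathtt d.
\]
Put $q_*=\min_yq(y)$. By \eqref{eq:weak} and the Neumann series, $P_{\hat y}$ is invertible and
\[
\|P_{\hat y}^{-1}-P^{-1}\|_1\le\frac{B^2\eta}{1-B\eta}\le\frac{q_*^2}{72B^3}.
\]
Let $u_x=b_x$ be the all-ones vector, and take
\[
v_x(y)=P^{-1}(y,x),\qquad T_{\hat xx}=A_x/\lambda_0(x),\qquad w(x^n)=\prod_i\lambda_0(x_i).
\]
Row $\hat y$ of $T_{\hat xx}-u_{\hat x}v_x$ is column $x$ of $P_{\hat y}^{-1}-P^{-1}$. Hence Lemma~\ref{lem:pos} applies. Since $\Y=\X$, there is nothing more to check.

\emph{Case (a), Step 1: rescaling.} Let $m=|\X|$, and let $\kappa>0$ be the least difference between the two sides of \eqref{eq:faithful}. Define
\[
\psi(x,y)=\min_{x'\in\X}\,[d(x',x',y)-d(x',x',x)].
\]
Then $\psi(x,x)=0$ and $\psi(x,y)+\psi(y,z)\le\psi(x,z)$. Also,
\begin{align}
d(x,y,\hat y)-d(x,x,\hat y)&\ge\kappa\one(x\ne y)-\psi(x,y),\label{eq:p1}\\
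d(x,x,\hat y)-d(x,x,\hat x)&\ge\psi(\hat x,\hat y).\label{eq:p2}
\end{align}
Write $K_{\hat y}=\operatorname{diag}(e^{-sd(x,x,\hat y)})(I+E_{\hat y})$. By \eqref{eq:p1} and the superadditivity of $\psi$,
\begin{equation}\label{eq:neumann}
0\le E_{\hat y}^k(y,x)\le(me^{-s\kappa})^ke^{s\psi(y,x)},\qquad k\ge1.
\end{equation}
So the Neumann series for $(I+E_{\hat y})^{-1}$ converges for large $s$. For $x,y\in\X$, put $\chi(x,y)=\psi(y,x)-\frac\kappa2\one(x\ne y)$, and define
\begin{align*}
T_{\hat xx}(\hat y,y)&=A_x(\hat y,y)\,e^{s[\chi(\hat x,\hat y)-\chi(x,y)-d(x,x,\hat x)]}\\
&=e^{s[d(x,x,\hat y)-d(x,x,\hat x)+\chi(\hat x,\hat y)]}\cdot
\Bigl[(I+E_{\hat y})^{-1}(y,x)\,e^{-s\chi(x,y)}\Bigr].
\end{align*}
The first factor on the last line is $1$ if $\hat y=\hat x$. Otherwise it is at most $e^{-s\kappa/2}$, by \eqref{eq:p2} with $\hat x$ and $\hat y$ exchanged. By \eqref{eq:neumann}, the bracket is $\one(y=x)+O(e^{-s\kappa/2})$. Hence
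\[
\|T_{\hat xx}-e_{\hat x}e_x^\top\|=O(e^{-s\kappa/2}).
\]
Choose the terminal cost $g(y)=d(y_0,y_0,y)$, which amounts to appending $x_{n+1}=y_{n+1}=y_0$. Then \eqref{eq:factor} holds with
\[
w(x^n)=e^{sd_n(x^n,x^n)},\qquad b_x(y)=e^{s[\chi(x,y)+g(y)-g(x)]}.
\]
Since $\psi(y,x)\le g(x)-g(y)$, we have $\|b_x-e_x\|\le e^{-s\kappa/2}$. For all large $s$, Lemma~\ref{lem:pos} therefore applies with $u_x=e_x$, $v_x=e_x^\top$, $B=1$ and $q=p$.

\emph{Step 2: letters outside $\X$.} Suppose that $y^n$ has letters outside $\X$ at exactly $j\ge1$ positions. We have
\[
\Xi(y^n)=\sum_{x^n}\tilde\lambda(x^n)\,e^{-s[d_n(x^n,y^n)-d_n(x^n,x^n)]}.
\]
The excess distortion in brackets is a sum over the maximal runs of positions with $x_i\ne y_i$. Each term depends only on its run and the two adjacent positions. Adding \eqref{eq:p1} and \eqref{eq:p2} and telescoping shows that a run of length $\ell$ contributes at least $\kappa\ell$.

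Given $x^n$, let $M$ be the union of the runs that contain a letter outside $\X$. Let $J$ range over the maximal intervals of $\{1,\dots,n\}\setminus M$. There are at most $2|M|$ of them. In \eqref{eq:lt}, bound by $4/3$ the terminal factor, the factors in $M$, and the first factor in each $J$. Apply $(*)$ to the remaining factors in each $J$. This gives
\[
\tilde\lambda(x^n)\le C^{|M|}\prod_J\tilde\lambda(x_J)
\]
for an absolute constant $C$.

An endpoint of $J$ adjacent to $M$ is a position of agreement. Hence the runs inside $J$ have the same excess as they have when $(x_J,y_J)$ is treated as a separate block. For a fixed $M$, extend the sum to all $x_J$. Each $J$ then contributes $\Xi(y_J)=1$, by Lemma~\ref{lem:inv}. So the words with a given $M$ contribute at most $\eta^{|M|}$, where $\eta=Cme^{-s\kappa}$.

Every possible $M$ is a disjoint union of $j$ intervals, each containing exactly one of the $j$ positions. At most $\ell$ intervals of length $\ell$ contain a given position. Thus
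\[
\Xi(y^n)\le\Bigl(\sum_{\ell\ge1}\ell\eta^\ell\Bigr)^j\le1
\]
as soon as $\eta\le1/3$. This proves \eqref{eq:main} for all $s\ge s_0$, with $s_0$ depending only on $p$ and $d$.

\emph{Step 3: the distortion interval.} Each factor in \eqref{eq:lt} is $1+O(e^{-s\kappa/2})$. Hence $F(s)-sD_*\to H(X)$ as $s\to\infty$. By \eqref{eq:legendre}, no distortion below $D_*$ is achievable, and lossless coding achieves $D_*$.

Consider the memoryless test channel that outputs $X_i$ with probability $1-\theta$ and an independent copy of $X_i$ otherwise. Its rate is $H(X)-\Theta(\theta\log(1/\theta))$ and its distortion is $D_*+O(\theta)$. So $F(s)-sD_*<H(X)$ for every finite $s$. A concave function that stays below its limit at infinity has a positive right derivative. Therefore
\begin{equation}\label{eq:deriv}
F'(s+)>D_*\qquad\text{for all }s>0.
\end{equation}
Put $D_{\rm crit}=F'(s_0+)$. For $D\le D_{\rm crit}$, the function $F(s)-sD$ is non-decreasing on $[0,s_0]$, and \eqref{eq:RD} follows. \hfill$\square$

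\subsection{Proof of Proposition~\ref{prop:markov}}
\label{apx:markov}

Let $G(x,y,\hat y)$ be the left side of \eqref{eq:matched}. Its stationary mean is $\E G=I(X;Y|\hat Y)+s\,\E\,d$. Generate $Y^n$ from $X^n$ by $W$, with $n$ even, and write $G_i=G(X_i,Y_i,Y_{i-1})$. Use \eqref{eq:upper} with $Q(y^n)=\prod_i\bar W(y_i|y_{i-1})$, followed by Jensen's inequality:
\[
F_n(s)\le-\E\log\E\bigl[e^{-\sum_iG_i}\bigm|X^n\bigr]
\le-\E\log\E\bigl[e^{-\sum_iG_i}\bigm|X^n,Y_2,Y_4,\dots,Y_n\bigr].
\]
Under the last conditioning, the odd-indexed outputs are independent and have full support. So the right side equals
\[
\sum_{i\text{ odd}}\E\bigl[G_i+G_{i+1}-J(Y_{i-1},X_i,X_{i+1},Y_{i+1})\bigr],
\]
where $J\ge0$ is the gap in Jensen's inequality for one odd output. We have $J(\hat y,x,x',y')=0$ exactly when $G(x,y,\hat y)+G(x',y',y)$ does not depend on $y$. The chain converges to its positive stationary law, so $F(s)\le\E G-\frac12\E J$.

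If $F(s)=\E G$, then $J$ vanishes identically. Thus
\[
G(x,y,\hat y)-G(x,y_0,\hat y)=G(x',y',y_0)-G(x',y',y)
\]
for all arguments, and both sides equal a function $b(y)$ of $y$ alone. Using both expressions for $b$ gives $G(x,y,\hat y)=G(x,y_0,y_0)+b(y)-b(\hat y)$, which is \eqref{eq:matched}.

Conversely, assume \eqref{eq:matched} and take $\lambda(x^n)=\prod_ip(x_i)e^{a(x_i)}$. Then $\Xi(y^n)=e^{b(y_0)-b(y_n)}$. So \eqref{eq:lower} gives $F(s)\ge\E\,a(X)=\E G$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low}}
\label{apx:low}

\emph{Outer bound.} Let $T$ be an independent uniform time index. Since the source is i.i.d., every test channel satisfies
\[
I(X^n;Y^n)\ge\sum_iI(X_i;Y_i,Y_{i-1})\ge nI(X_T;Y_T,Y_{T-1}).
\]
The laws of $Y_T$ and $Y_{T-1}$ differ by $O(1/n)$. By compactness, there is a pair $(X,Z)$ with $X\sim p$ and $Z\sim\pi\in\Pi$ such that $F(s)\ge I(X;Z)+s\,\E\,d(X,Z)$.

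Now $\E\,d(X,Z)=\sum_z\pi(z)\bar d(z)+\E\,\Gamma_\pi(X,Z)$. The variational formula for divergence gives, uniformly in $\pi$,
\[
I(X;Z)+s\,\E\,\Gamma_\pi(X,Z)\ge-\log\sum_{x,z}p(x)\pi(z)e^{-s\Gamma_\pi(x,z)}\ge-\tfrac12s^2V(\pi)-O(s^3).
\]
Express $\pi$ as a mixture of vertices of $\Pi$, and let $\theta$ be the total weight of the vertices outside $\Pi_0$. There are constants $\Delta,C>0$ such that
\[
\sum_z\pi(z)\bar d(z)\ge D_0+\Delta\theta,\qquad V(\pi)\le V+C\theta.
\]
For small $s$ the term $s\Delta\theta$ dominates $Cs^2\theta/2$. Hence $F(s)\ge sD_0-Vs^2/2-O(s^3)$.

\emph{Achievability.} Choose $\pi\in\Pi_0$ with $V(\pi)=V$. By flow decomposition, $\pi$ is a mixture of uniform distributions on simple directed cycles. Each cycle in this mixture has mean cost $D_0$. Draw a cycle according to the mixture, and follow it from a uniform starting point. The resulting sequence $Y$ has finitely many realizations, and $Z_i=(Y_i,Y_{i-1})$ has law $\pi$ for every $i$.

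Take $Y$ independent of the source, write $\E_Y$ for averaging over $Y$ alone, and put $S=\sum_{i=1}^n\Gamma_\pi(X_i,Z_i)$. Up to $O(1)$, the distortion $d_n$ is the sum of $nD_0$, $S$, and a mean-zero function of $X^n$. So \eqref{eq:upper} gives
\[
F_n(s)\le nsD_0-\E\log\E_Ye^{-sS}+O(s).
\]
Since $\E_YS=0$, Taylor's theorem gives
\[
\log\E_Ye^{-sS}=\tfrac12s^2\E_YS^2-\tfrac16s^3\E_YS^3+O\bigl(s^4\max_YS^4\bigr).
\]
For fixed $Y$, the sum $S$ has independent, bounded, centered terms. Therefore $\E S^2=nV$, $\E S^3=O(n)$ and $\E\max_YS^4=O(n^2)$. By Lemma~\ref{lem:block},
\[
F(s)\le sD_0-\tfrac12Vs^2+O(s^3+ns^4+s/n).
\]
Taking $n=\lceil s^{-3/2}\rceil$ proves \eqref{eq:Flow}.

\emph{The rate.} The function $F$ is concave with $F'(0+)=D_0$, so \eqref{eq:legendre} shows that $R(D)=0$ exactly for $D\ge D_0$. Suppose that $V>0$ and $\delta$ is small. The concave function $F(s)-s(D_0-\delta)$ vanishes at $0$ and is negative at $4\delta/V$. Its supremum is therefore attained on $[0,4\delta/V]$, where it equals $s\delta-Vs^2/2+O(\delta^{5/2})$. This gives the stated expansion. If $V=0$, take $s=M\delta$ with $M$ arbitrarily large. \hfill$\square$

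\subsection{Proof of Theorem~\ref{thm:ex}(a)}
\label{apx:exa}

Put $\alpha=e^{-s}$ and $c_0=(1+e^{cs/2})/(2+2\alpha)$. Inverting the $2\times2$ kernels gives
\[
A_x(\hat y,y)=c_0\,\frac{1-\tau y\hat y}{2}\Bigl(1+\frac{xy}{t}\Bigr).
\]
Let $\beta=\tau(t^{-2}-1)$ and $\phi(\xi)=\tau+\beta/(1+\xi)=\tau(\xi+t^{-2})/(1+\xi)$. Direct summation shows that
\[
\sum_y\frac{1+t\mu y}{2}\Bigl(1+\frac{xy}t\Bigr)\frac{1-\tau yy'}2
=(1+x\mu)\frac{1+t\mu'y'}2,\qquad \mu'=-x\phi(x\mu).
\]
Provided no denominator vanishes, it follows that
\begin{equation}\label{eq:binlam}
\lambda(x^n)=c_0^n\prod_{i=1}^n(1+x_i\mu_i),\qquad \mu_1=-\tau y_0/t,\quad\mu_{i+1}=-x_i\phi(x_i\mu_i).
\end{equation}
Up to signs, this is the recursion for the output law in Gray's binary Markov problem \cite{Gray70}; see also \cite{Krish}. Here it gives the dual variable, and the positivity of $Q$ needs a further argument.

\emph{Step 1: an invariant interval.} Let $u=\tanh(s/4)$, $v=u^2$ and $r=v(1+3v)/4\le v$. We have $t=2u/(1+v)$, and $\tau\le v^2$ by hypothesis. Hence
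\[
\beta\le\tfrac14v(1-v)^2,\qquad 1-r=(1-v)(1+\tfrac34v).
\]
On $[-r,r]$, we obtain $0<\phi\le v^2+v(1-v)/4=r$. Also $|\mu_1|\le\phi(0)\le r$. So every $\mu_i$ lies in $[-r,r]$, and $\lambda>0$.

On the same interval,
\[
|\phi'|\le\theta\triangleq\frac{\beta}{(1-r)^2}\le\frac{4v}{(4+3v)^2}.
\]
With $M=1+2/t=(3+\alpha)/(1-\alpha)$, we have
\begin{equation}\label{eq:Mtheta}
M\theta\le\frac{4(u+u^2+u^3)}{(4+3u^2)^2}\le\frac14,
\end{equation}
because $(4+3u^2)^2-16(u+u^2+u^3)=(1-u)(16+8u^2-8u^3)+u^4\ge0$.

\emph{Step 2: positivity of $Q$.} Fix $y^n$. Set $f_{n+1}=1$, and define recursively
\[
f_i=P_{y_i}-\alpha P_{-y_i},\qquad P_x(\mu)=\frac{f_{i+1}(-x\phi(x\mu))}{1+x\mu}.
\]
Since $(1-1/t)/(1+1/t)=-\alpha$, equations \eqref{eq:Q} and \eqref{eq:binlam} show that $Q(y^n)$ is a positive multiple of $f_1(\mu_1)$. Put $\Lambda=4M/(3(1-r))$. We prove by backward induction that, on $[-r,r]$,
\begin{equation}\label{eq:cone}
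f_i>0,\qquad|f_i'|\le\Lambda f_i,\qquad\max f_i\le\alpha^{-1/2}\min f_i.
\end{equation}
This holds for $f_{n+1}$. Assume it for $f_{i+1}$. Then $P_x>0$, and \eqref{eq:Mtheta} gives
\[
\frac{|P_x'|}{P_x}\le\frac1{1-r}+\Lambda\theta\le\frac\Lambda M.
\]
The range of $\phi$ has length $\Delta=2r\beta/(1-r^2)$, and
\[
\Lambda\Delta\le\frac{2r}{3(1+r)}\le\tfrac23\log(1+r)\le\log(1+\tfrac34v).
\]
Consequently
\[
\frac{\max P_x}{\min P_x}\le\frac{1+r}{1-r}\,e^{\Lambda\Delta}\le C\triangleq\frac{1+v}{1-v}=\frac{1+\alpha}{2\sqrt\alpha}.
\]
Let $\omega=\alpha P_{-y_i}/P_{y_i}$. The last condition in \eqref{eq:cone} gives
\[
\omega\le\sqrt\alpha\,\frac{1+r}{1-r}\le\bar\omega\triangleq\frac{1+\alpha}2<1.
\]
Hence $f_i=(1-\omega)P_{y_i}>0$, and
\[
\frac{|f_i'|}{f_i}\le\frac{1+\bar\omega}{1-\bar\omega}\cdot\frac\Lambda M=\Lambda.
\]
For any $\mu$ and $\mu'$, we have $f_i(\mu)\le CP_{y_i}(\mu')-\alpha P_{-y_i}(\mu')/C$. Therefore
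\[
\frac{f_i(\mu)}{f_i(\mu')}\le\frac{C-\omega(\mu')/C}{1-\omega(\mu')}\le\frac{C-\bar\omega/C}{1-\bar\omega}=\alpha^{-1/2}.
\]
This completes the induction, so $Q>0$.

\emph{Step 3: the formula and its range.} Lemma~\ref{lem:inv} now gives
\[
F_n(s)=n\log(2c_0)+\sum_i\E\log(1+X_i\mu_i).
\]
The variables $X_i\mu_i$ follow the recursion in \eqref{eq:exF}, with the independent fair signs $-X_iX_{i+1}$. The maps $\pm\phi$ contract $[-r,r]$ by a factor $\theta\le1/12$. So the limit in \eqref{eq:exF} exists and does not depend on the starting point. This proves \eqref{eq:exF}.

The hypothesis on $s$ can be written as $c\le\operatorname{artanh}(\tanh^4z)/z$, with $z=s/4$. The right side is continuous and positive. It is asymptotic to $z^3$ at $0$ and tends to $1$ at infinity. For $c<1$, the hypothesis therefore holds on a half-line $[s_c,\infty)$, with $s_c\sim4c^{1/3}$ as $c\to0$.

This half-line determines $R$ up to $D_{\rm crit}=F'(s_c+)\le1/2$, which exceeds $c/4$ by \eqref{eq:deriv}. Let $F^0(s)=\log(2/(1+e^{-s}))$ be the value of $F$ for $c=0$. Since $F^0\le F\le F^0+cs/2$, concavity gives
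\[
D_{\rm crit}\ge\frac{F(2s_c)-F(s_c)}{s_c}\ge\frac1{1+e^{2s_c}}-\frac c2=\frac12-O(c^{1/3}).
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ex}(b)}
\label{apx:exb}

Put $h=s/2$, $L=\lfloor\sqrt{3c/h^3}\rfloor$ and $n=mL$, where $m$ is a fixed positive integer. Then $h^4L^2\le3ch$ and $h^4L^2\sim3ch$ as $h\to0$. Below, terms $o(\cdot)$ and $O_m(\cdot)$ may depend on $m$, but terms $O(\cdot)$ do not. We will show that
\begin{equation}\label{eq:goal}
F_n(s)=nh-\tfrac12nh^2+mch+O(h)+o(h).
\end{equation}
Let $\nu(y^n)$ be the number of sign changes in $y^n$. Then
\[
sd_n(x^n,y^n)=nh-h\sum_ix_iy_i+ch\,\nu(y^n)+O(h).
\]
Both bounds use the $n\times n$ matrix $\Sigma_{ij}=\max\{1-|i-j|/L,0\}$, which satisfies $\sum_{i<j}\Sigma_{ij}^2\le nL/3$.

\emph{Achievability.} Partition the integers into intervals of length $L$, with a uniform random offset. Let $Y$ take an independent fair sign on each interval, independently of the source. Then $Y^n$ has covariance $\Sigma$, and $\nu\le m$ and $\E\nu\le m/2$.

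Put $S=\sum_iX_iY_i$ and $S^*=\max_Y|S|$. We have $S^*\le2(m+1)\max_{j\le n}|X_1+\dots+X_j|$. Doob's inequality therefore gives $\E(hS^*)^6=O_m(h^6L^3)=o(h)$. Given $X^n$, the law of $S$ is symmetric, so
\[
\log\E_Ye^{hS}=\frac{h^2}2\E_YS^2+\frac{h^4}{24}\bigl[\E_YS^4-3(\E_YS^2)^2\bigr]+O\bigl((hS^*)^6\bigr).
\]
The required moments are
\[
\E S^2=n,\qquad \E S^4=3n^2-2n,\qquad \E(\E_YS^2)^2=n^2+4\sum_{i<j}\Sigma_{ij}^2.
\]
Hence
\[
\E\log\E_Ye^{hS}\ge\tfrac12nh^2-\tfrac16h^4nL-o(h)=\tfrac12nh^2-\tfrac12mch-o(h).
\]
Let $\tilde\E_Y$ denote expectation under the law of $Y$ tilted by $e^{hS}$. Jensen's inequality gives
\[
\log\E_Ye^{hS-ch\nu}\ge\log\E_Ye^{hS}-ch\,\tilde\E_Y\nu.
\]
The density of the tilt lies between $e^{-2hS^*}$ and $e^{2hS^*}$, and $hS^*\to0$ in probability. Since $\nu\le m$, we get $\E\,\tilde\E_Y\nu\le m/2+o(1)$. Now \eqref{eq:upper} gives the upper bound in \eqref{eq:goal}.

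\emph{Outer bound.} In \eqref{eq:lower}, take
\[
\lambda(x^n)=2^{-n}e^{-G(x^n)},\qquad G(x^n)=h^2\sum_{i<j}\Sigma_{ij}x_ix_j.
\]
Then $nH(X)+\E\log\lambda(X^n)=0$. Fix any $y^n$, and let $\E'$ denote expectation when the $X_i$ are independent signs with means $ty_i$, where $t=\tanh h\le h$. Since $\log\cosh h\le h^2/2$,
\begin{equation}\label{eq:Xi}
\log\Xi(y^n)\le-nh+\tfrac12nh^2-ch\nu+\log\E'e^{-G}+O(h).
\end{equation}
All estimates below are uniform in $y^n$. As a covariance matrix, $\Sigma$ is positive semidefinite. So $G\ge-nh^2/2=-o(1)$, and Taylor's theorem gives
\[
\log\E'e^{-G}\le-\E'G+(\tfrac12+o(1))\,\E'G^2.
\]
Here $\E'G=t^2h^2\sum_{i<j}\Sigma_{ij}y_iy_j=O_m(h)$. Expanding $G$ in the centered variables $X_i-ty_i$ gives
\[
\operatorname{Var}'G\le h^4\sum_{i<j}\Sigma_{ij}^2+h^4t^2\sum_i\Bigl(\sum_{j\ne i}\Sigma_{ij}y_j\Bigr)^2
\le\tfrac13h^4nL+h^6nL^2.
\]
Thus $\E'G^2\le mch+o(h)$.

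Each sign change separates at most $k$ pairs at distance $k$, so $\sum_iy_iy_{i+k}\ge n-k-2k\nu$. Multiply by $1-k/L$ and sum over $1\le k\le L$ to obtain
\[
\E'G\ge t^2h^2\Bigl[\frac{n(L-1)}2-\frac{(1+2\nu)L^2}6\Bigr]\ge\tfrac32mch-\tfrac12ch-ch\nu-o(h).
\]
The terms in $\nu$ now cancel in \eqref{eq:Xi}, and we get the lower bound in \eqref{eq:goal}.

\emph{The rate.} Divide \eqref{eq:goal} by $n$ and use Lemma~\ref{lem:block}:
\[
F(2h)=h-\tfrac12h^2+\frac{ch}L\bigl(1+O(1/m)+o(1)\bigr).
\]
Letting $h\to0$ and then $m\to\infty$ shows that
\[
F(2h)=h-\tfrac12h^2+\bigl(\sqrt{c/3}+o(1)\bigr)h^{5/2}.
\]
At $D=\frac12-\delta$, the supremum in \eqref{eq:legendre} is attained at $h=O(\delta)$, as in Appendix~\ref{apx:low}. There the function to be maximized is
\[
2\delta^2-\tfrac12(h-2\delta)^2+\sqrt{c/3}\,h^{5/2}+o(\delta^{5/2}).
\]
The maximizer therefore satisfies $h\sim2\delta$, which gives the claim. \hfill$\square$

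\subsection{Proof of Theorem~\ref{thm:ex}(c)}
\label{apx:exc}

Let $F_{\rm M}(s)$ be the minimum of $I(X;Y|\hat Y)+s\,\E\,d$ over Markov kernels and their stationary laws. Then $\underline{\mathtt R}_{\mathrm I_1}(D)\ge F_{\rm M}(s)-sD$.

In terms of the joint law of $(X,Y,\hat Y)$, the constraints are linear: $X\sim p$ is independent of $\hat Y$, and $Y$ has the law of $\hat Y$. The objective $H(X)-H(X|Y,\hat Y)+s\,\E\,d$ is convex. Hence some minimizer is invariant under a global sign change. Among invariant laws, the problem is the ordinary rate-distortion problem for $X'=X\hat Y$ and $Y'=Y\hat Y$, with
\[
d'(x',y')=\one(x'\ne y')+\tfrac c2\one(y'=-1).
\]
An optimal kernel for this problem is proportional to $q(y')e^{-sd'(x',y')}$, where $q$ is its output law. So either $Y'$ is constant or the kernel is strictly positive.

If $Y'$ is constant, then $F_{\rm M}(s)\ge s/2>F(s)$, by \eqref{eq:Flow} and concavity. If the kernel is positive and $F_{\rm M}(s)=F(s)$, then Proposition~\ref{prop:markov} gives
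\[
\sum_xp(x)e^{a(x)-sd(x,y,\hat y)}=e^{b(\hat y)-b(y)}.
\]
This would force the matrix $[e^{-(cs/2)\one(y\ne\hat y)}]$ to have rank one, which is false. Thus $F(s)<F_{\rm M}(s)$ for every $s>0$. Each $D$ in the stated range has a supporting slope $-s$ with $0<s<\infty$, so
\[
R(D)=F(s)-sD<F_{\rm M}(s)-sD\le\underline{\mathtt R}_{\mathrm I_1}(D).
\]

Finally, apply the one-letter case of \eqref{eq:lower} to $d'$, with $s=c$ and $\lambda(x')=\frac12e^{sd'(x',1)}$. Then $\Xi(1)=1$ and $\Xi(-1)=e^{-c^2/2}\cosh c\le1$. Hence $F_{\rm M}(c)\ge c/2$, and $\underline{\mathtt R}_{\mathrm I_1}(\frac12-\delta)\ge c\delta$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AGE} H.~Abin, A.~Gohari, and A.~W. Eckford, ``Subjective distortion: Achievability and outer bounds for distortion functions with memory,'' arXiv:2601.21757, 2026.

\bibitem{Shannon} C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, pt.~4, pp.~142--163, 1959.

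\bibitem{BergerYu} T.~Berger and W.~C. Yu, ``Rate-distortion theory for context-dependent fidelity criteria,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~3, pp.~378--384, 1972.

\bibitem{Merhav} N.~Merhav, ``Refinements and generalizations of the Shannon lower bound via extensions of the Kraft inequality,'' arXiv:2512.11322, 2025.

\bibitem{Gray70} R.~M. Gray, ``Information rates of autoregressive processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, no.~4, pp.~412--421, 1970.

\bibitem{Gray71} R.~M. Gray, ``Rate distortion functions for finite-state finite-alphabet Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, no.~2, pp.~127--134, 1971.

\bibitem{HajekBerger} B.~Hajek and T.~Berger, ``A decomposition theorem for binary Markov random fields,'' \emph{Ann. Probab.}, vol.~15, no.~3, pp.~1112--1125, 1987.

\bibitem{BD} L.~A. Bassalygo and R.~L. Dobrushin, ``$\varepsilon$-entropy of the Gibbs field,'' \emph{Probl. Peredachi Inf.}, vol.~23, no.~1, pp.~3--15, 1987.

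\bibitem{Blackwell} D.~Blackwell, ``The entropy of functions of finite-state Markov chains,'' in \emph{Trans. First Prague Conf. Information Theory, Statistical Decision Functions, Random Processes}, pp.~13--20, 1957.

\bibitem{HGG} T.~Holliday, A.~Goldsmith, and P.~Glynn, ``Capacity of finite state channels based on Lyapunov exponents of random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, pp.~3509--3532, 2006.

\bibitem{Berger} T.~Berger, \emph{Rate Distortion Theory: A Mathematical Basis for Data Compression}. Englewood Cliffs, NJ: Prentice-Hall, 1971.

\bibitem{GRV} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~5, pp.~1147--1158, 2003.

\bibitem{Krish} B.~Krishnamachari, ``A block hierarchy for rate-distortion and dispersion of binary Markov sources,'' arXiv:2603.07435, 2026.

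\end{thebibliography}

\end{document}
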